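# Minimax Rates for Strongly Convex Mini-Batch Black-Box Optimization under Mean–Covariance Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

The analysis of sharpness-aware black-box optimization (SABO) assumes that the Gaussian-smoothed objective is strongly convex in the mean and smooth jointly in the mean and covariance. It states a rate of $T^{-1/2}$ for $T$ mini-batches whose loss values are unbiased and have bounded error. We determine how far the error of the returned point can be improved under these assumptions, when the minimizer lies in a known ball and the condition number is fixed and at least 3. For $N\le d$ queries per mini-batch and large $T$, the minimax error is of order $d^{5/4}(NT)^{-3/4}$ if smoothness holds over diagonal covariances, and $d^{9/8}(NT)^{-3/4}$ if it holds over all covariances. The two assumptions also differ in the value of further queries. In the diagonal case, seeing each mini-batch loss in full is no better than querying it $d$ times. In the full-covariance case, it lowers the large-$T$ error from $d^{3/8}T^{-3/4}$ to $d^{1/4}T^{-3/4}$, up to powers of $\log d$, and no algorithm does better.

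## 1 Introduction

We consider the problem

$$\min_{x\in\mathbb R^d}F(x),\qquad F(x)=\mathbb E f(x),$$

where $f$ is the loss on a random mini-batch and only values of $f$ are available. An algorithm has two budgets: the number $T$ of mini-batches, and the population size $N$, which is the number of points at which each mini-batch is evaluated. Both matter in applications such as prompt tuning through an inference interface.

A common approach maintains a Gaussian search distribution and works with $J(\mu,\Sigma)=\mathbb E_{x\sim\mathcal N(\mu,\Sigma)}F(x)$ [2, 3]. Ye et al. [1] add a sharpness-aware perturbation to this approach and state a mini-batch rate of $O(T^{-1/2})$. They assume that $J$ is smooth jointly in $(\mu,\Sigma)$. They bound the mini-batch error only in value, so it may be discontinuous and arbitrarily correlated across the population.

The rate $T^{-1/2}$ is optimal for smooth strongly convex objectives with noisy values [11], so one might expect it to be optimal here. However, one covariance derivative corresponds to two spatial derivatives, and joint smoothness is therefore a fourth-order condition. It differs from the usual Hölder conditions, and its strength depends on which covariances are allowed.

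Our results concern the error of the returned point. They assume strong convexity, joint smoothness, a bounded minimizer and unbiased mini-batch losses with bounded error. The problem constants are fixed, with condition number at least 3.

- For $N\le d$, we give matching upper and lower bounds for every $d$ and $T$, under diagonal, block-diagonal and full-covariance smoothness. A simple extrapolation in the covariance attains them.
- In the diagonal case, which is the one used by SABO, the bounds match for every $N$. Populations larger than $d$ gain at most a constant factor.
- In the full-covariance case, unlimited queries do help. We determine their large-$T$ rate up to powers of $\log d$.

The large-$T$ rates are as follows.

| Smoothness over | $N\le d$ | $N=d$ | $N=\infty$ |
|---|---|---|---|
| Diagonal covariances | $d^{5/4}(NT)^{-3/4}$ | $d^{1/2}T^{-3/4}$ | $d^{1/2}T^{-3/4}$ |
| All covariances | $d^{9/8}(NT)^{-3/4}$ | $d^{3/8}T^{-3/4}$ | $d^{1/4}T^{-3/4}$, up to $\log^5(2d)$ |

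**Notation and Symbols.** The Euclidean, Frobenius and supremum norms are $\|\cdot\|$, $\|\cdot\|_{\mathrm F}$ and $\|\cdot\|_\infty$. Under an expectation, $z$ is a standard Gaussian vector. The letter $C$ denotes a universal positive constant that may change between occurrences. The relation $\asymp$ means equality up to constant factors.

## 2 Background

**Gaussian Reparameterization.** For $A\succeq0$, let $P_Ah(x)=\mathbb E h(x+A^{1/2}z)$, and abbreviate $P_{tI}$ to $P_t$. Then $J(\mu,\Sigma)=P_\Sigma F(\mu)$ and $P_AP_B=P_{A+B}$. Gaussian integration by parts and Bessel's inequality give

$$\nabla P_th(x)=\frac{\mathbb E[z\,h(x+\sqrt t z)]}{\sqrt t},\qquad \|\nabla P_th(x)\|^2\le\frac{\mathbb E\,h(x+\sqrt tz)^2}{t}.\tag{1}$$

For $1\le m\le d$, divide the coordinates into $m$ blocks by their residues modulo $m$. Let $\mathcal S_m$ be the space of symmetric matrices that are block diagonal for this partition. Thus $m=d$ gives diagonal covariances and $m=1$ gives all covariances.

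**Mini-Batch Queries.** The mini-batch losses $f_1,\dots,f_T$ are independent copies of a jointly measurable random function $f$. A randomized algorithm may evaluate each at up to $N$ adaptively chosen points of $\mathbb R^d$, and then returns a point $\hat x$. We write $N=\infty$ when the functions are revealed in full.

## 3 Methodology

This section describes the methods behind the two upper bounds. Neither uses a sharpness-aware perturbation.

### 3.1 Extrapolation in the Covariance

A large search variance $t$ reduces the noise in (1) but biases the gradient. We cancel the leading bias with the Richardson extrapolation

$$X_t=2P_t-P_{2t},\qquad I-X_t=(I-P_t)^2.$$

If $J$ is $L$-smooth, the residual $F-X_tF$ is bounded by $Ldt^2$. The residual also inherits smoothness along covariance directions of rank at most $m$. Interpolating between these facts bounds its gradient by $CLd^{3/4}m^{1/4}t^{3/2}$. This is the source of the dimension exponents.

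**Algorithm 1.** The inputs are a variance $t$, a strong convexity constant $c$ and a radius $D$. Set $N'=\min\{N,d\}$, $K=\lfloor T/4\rfloor$ and $\mu_1=0$. For $k=1,\dots,K$:

1. Draw independent $z_1,\dots,z_{N'}\sim\mathcal N(0,I)$.
2. For each $a\in\{\sqrt t,\sqrt{2t}\}$, take two fresh mini-batches $f^+,f^-$ and compute
$$g(a)=\frac1{N'}\sum_{j=1}^{N'}z_j\,\frac{f^+(\mu_k+az_j)-f^-(\mu_k-az_j)}{2a}.$$
3. Set $g_k=2g(\sqrt t)-g(\sqrt{2t})$.
4. Let $\mu_{k+1}$ be the projection of $\mu_k-\frac{4}{c(k+1)}g_k$ onto $\{\|x\|\le D\}$.

Return $\hat x=\frac2{K(K+1)}\sum_{k=1}^Kk\mu_k$, or $0$ if $K=0$.

### 3.2 Using the Whole Mini-Batch Loss

With unlimited queries, we can recover part of what smoothing discards. Each fine-scale component of $F$ is uniformly small. Hence its directional derivative is nearly unchanged if we subtract a central difference in the same direction. For a typical direction, this subtraction removes most of the mini-batch noise.

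The second method uses spare mini-batches to find the directions in which this cancellation works. It writes other directions as short sums of good ones. This recovers the gradient on a subspace of half the dimension, and the method then recurses on the complement. The recursion smooths within arbitrary subspaces, which is why it needs $m=1$. Lemma A.4 and Appendix B.3 give the construction. We make no claim about its running time.

## 4 Analysis

This section states the results. All proofs are in the appendices.

### 4.1 Rates for a Given Population Size

**Assumption 4.1.** The function $F$ is $c$-strongly convex, and its minimizer satisfies $\|x^*\|\le D$. The function $J$ is finite on $\mathbb R^d\times\{\Sigma\in\mathcal S_m:\Sigma\succeq0\}$. Its gradient there, taken in $\mathbb R^d\times\mathcal S_m$, is $L$-Lipschitz for the norm $(\|\mu\|^2+\|\Sigma\|_{\mathrm F}^2)^{1/2}$.

**Assumption 4.2.** For all $x$, we have $\mathbb Ef(x)=F(x)$ and $|f(x)-F(x)|\le\varepsilon$.

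The constants $c,L,D,\varepsilon$ are positive. Strong convexity of $F$ is equivalent to that of $J(\cdot,\Sigma)$ for all $\Sigma$, with the same constant. As in [1], the mini-batch losses need not be convex, and those in our lower bounds are not.

We omit two kinds of hypotheses from Theorem 4.6 of [1]. The first is global Lipschitz continuity of $J$, which is incompatible with strong convexity on $\mathbb R^d$. The second concerns the iterates of SABO. It includes the bound $G_t\preceq cI/4$ on the estimated covariance gradient, which cannot hold almost surely because $\mathbb EG_t=\frac12\operatorname{diag}\nabla_\mu^2J\succeq cI/2$.

Define the minimax error

$$\mathcal R=\inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \mathbb E[F(\hat x)-F(x^*)],$$

where the instances satisfy both assumptions. Put

$$n=T\min\{N,d\},\qquad \eta=\frac{\varepsilon^2}{L^2n},\qquad \Gamma=\frac{L^{1/2}\varepsilon^{3/2}}c,$$

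$$t=\max\{\eta^{1/3},(dm)^{-1/8}\eta^{1/4}\},\qquad r=\frac{d\eta}t=d\min\{\eta^{2/3},(dm)^{1/8}\eta^{3/4}\}.\tag{2}$$

**Theorem 4.3.** Under Assumptions 4.1 and 4.2, Algorithm 1 with the variance $t$ in (2) satisfies

$$\mathbb E[F(\hat x)-F(x^*)]\le\frac{CL^2}c\left(r+\frac{d(D^2+dt)}n\right).$$

The next theorem shows that this rate is optimal.

**Theorem 4.4.** Let $L\ge3c$. Suppose that $N\le d$, or that $m=d$ and $N$ is arbitrary, possibly infinite.

(a) For all $d$ and $T$, with constants depending only on $c,L,D,\varepsilon$,

$$\mathcal R\asymp\min\left\{1,\ \frac d{n^{2/3}},\ \frac{d^{9/8}m^{1/8}}{n^{3/4}}\right\}.$$

(b) For $T\ge T_0(d,c,L,D,\varepsilon)$, with universal constants,

$$\mathcal R\asymp\Gamma\,d^{9/8}m^{1/8}n^{-3/4}.$$

Nontrivial accuracy begins at $n\asymp d^{3/2}$. With full covariances, the rate is $d^{9/8}n^{-3/4}$ from that point on. With diagonal covariances, it is $dn^{-2/3}$ until $n\asymp d^3$ and $d^{5/4}n^{-3/4}$ afterwards.

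The hard objectives are quadratics perturbed by plane waves under Gaussian envelopes. The wavelength uses up the smoothness allowed along low-rank covariance directions. The envelope uses up the smoothness allowed along the identity.

**Remark.** Theorem 4.6 of [1] bounds an average of $J(\mu_{k+1},\Sigma_k)-F(x^*)$, and the rate for $F(\mu_{k+1})-F(x^*)$ is deduced from it. Our improvement concerns the latter quantity. Criteria that also charge the query points behave differently [11].

### 4.2 Rates for Unlimited Queries

For $m=d$, Theorem 4.4 shows that the population size saturates at $d$. This fails for $m=1$.

**Theorem 4.5.** Let $m=1$, $N=\infty$ and $L\ge3c$. For $T\ge T_0(d,c,L,D,\varepsilon)$,

$$C^{-1}\,\Gamma\frac{d^{1/4}}{T^{3/4}}\le\mathcal R\le C\left(\frac Lc\right)^2\log^5(2d)\ \Gamma\frac{d^{1/4}}{T^{3/4}}.$$

For fixed $L/c$ and large $T$, full access therefore improves the minimax error for $N=d$ by a factor $d^{1/8}$, up to logarithms.

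## 5 Related Works

**Higher-Order Smoothness.** Bias cancellation in stochastic approximation goes back to Fabian [4]. Polyak and Tsybakov [5] identified the rate $n^{-(\beta-1)/\beta}$ for $n$ noisy values of a strongly convex $\beta$-Hölder function; see also [6]. The exponent $3/4$ is the case $\beta=4$ of this classical rate. For operator-norm Hölder classes, Akhavan et al. [7] obtain $d^{3/2}n^{-3/4}$ at $\beta=4$, and sharp minimax results appear in [8, 9]. Yu et al. [10] obtain the optimal rate $dn^{-2/3}$ for a Frobenius-Lipschitz Hessian, which agrees with our intermediate regime.

These results do not determine the dimension dependence here. For full covariances, our large-$T$ bound is smaller than those of both [7] and [10]. For diagonal covariances, fourth directional derivatives can be of order $Ld$, so there is no dimension-free Hölder constant.

**Shared Noise.** Duchi et al. [12] study several queries per sample when the sampled losses are themselves regular. Assumption 4.2 gives no such regularity. Our lower bound follows [11, 12] in using Assouad's method and summing information over coordinates.

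**Techniques.** Lemma A.1 is an interpolation inequality of Landau–Kolmogorov type. The use of a Poincaré inequality for the variance follows [7], and the weighted averaging follows [13]. Lemma A.4 borrows the idea of approximating the linear Gaussian projection by a bounded operator from Pisier's $K$-convexity estimate [14]. It also uses the Gaussian-shift proof of the dual Sudakov inequality [15].

## 6 Conclusion

Under strong convexity, mean–covariance smoothness and bounded unbiased mini-batch errors, the error of the returned point can be improved from $T^{-1/2}$ to $T^{-3/4}$, and no further. The covariance family determines the dimension exponent and whether more than $d$ queries per mini-batch can help. The diagonal case is settled for all population sizes. For full covariances, the rate for $d<N<\infty$ remains open.

# Appendix

## A Technical Lemmas

The lemmas below are proved in Appendix C. Assumption 4.1 implies that $\nabla F$ is $L$-Lipschitz. Taking a second difference of $J$ in the covariance also gives

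$$\|(I-P_A)^2F\|_\infty\le L\|A\|_{\mathrm F}^2\qquad(A\in\mathcal S_m,\ A\succeq0).\tag{3}$$

**Lemma A.1 (bias).** If $F$ has a Lipschitz gradient and satisfies (3), then for all $x$ and $t>0$,

$$\|\nabla F(x)-\nabla X_tF(x)\|\le11Ld^{3/4}m^{1/4}t^{3/2}.$$

Under Assumption 4.1, the left side is also at most $2L\sqrt d\,t$.

**Lemma A.2 (second moment).** Under both assumptions, Algorithm 1 satisfies $\mathbb E[g_k\mid\mu_k]=\nabla X_tF(\mu_k)$ and

$$\mathbb E\|g_k\|^2\le V:=\frac{Cd}{N'}\left(L^2D^2+L^2dt+\frac{\varepsilon^2}t\right).$$

**Lemma A.3 (hard instances).** Let $L\ge3c$, $p\in\{1,\dots,d\}$ and $\chi=\chi_p=\sqrt{p\min\{p,m\}}$. Let $s>0$ satisfy

$$\chi s\le c/L,\qquad Lds^2\le\varepsilon,\qquad L^2d\chi s^3\le c^2D^2.\tag{4}$$

Suppose also that one of the following holds:

- (i) $N<\infty$ and $\chi s^4\le\varepsilon^2/(L^2NT)$;
- (ii) $p\le m$ and $\chi s^4\le\varepsilon^2/(L^2dT)$.

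Then $\mathcal R\ge C^{-1}(L^2/c)\,d\chi s^3$.

For a signed measure $\nu$, write $\nu(h)=\int h\,d\nu$.

**Lemma A.4 (measurements adapted to the noise).** Let $k\ge1$, $i_*=\lceil\log_2k\rceil$ and $M_i=k2^{-i}$. There is a set $\mathcal V_k$ of signed measures on $\mathbb R^k$, compact in total variation, with the following property.

Let $\xi$ be a bounded random function with $\mathbb E\xi(x)^2\le1$ for all $x$. From its law one can construct a subspace $E_0$ of dimension $\lceil k/2\rceil$, a $\frac12$-net $\mathcal W$ of its unit sphere, sets $\mathcal U_0,\dots,\mathcal U_{i_*}\subset E_0$, and measures $\nu_{i,u}\in\mathcal V_k$ for $u\in\mathcal U_i$, such that:

- (a) $|\mathcal U_i|\le2e^{2M_i}$ and $\mathcal W\subset\mathcal U_0+\dots+\mathcal U_{i_*}$;
- (b) $|\nu_{i,u}(F)-\langle u,\nabla F(0)\rangle|\le Ck^{1/8}$ for every $F$ with a Lipschitz gradient that satisfies (3) with $m=L=1$;
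- (c) $\mathbb E\,\nu_{i,u}(\xi)^2\le Ck^{1/4}\log(2k)/M_i$.

## B Proof of the Results in Section 4

The definitions in (2) split into two cases:

$$\begin{aligned}
\eta\le(dm)^{-3/2}&:\quad t\le(dm)^{-1/2},\quad \sqrt{dm}\,t^4=\eta;\\
\eta>(dm)^{-3/2}&:\quad t>(dm)^{-1/2},\quad t^3=\eta.
\end{aligned}\tag{5}$$

### B.1 Proof of Theorem 4.3

If $T<4$, the error is at most $LD^2/2$, which suffices because $d/n\ge1/T$. Assume $T\ge4$.

Let $b=\sup_x\|\nabla F(x)-\nabla X_tF(x)\|$. Lemma A.1 and (5) give

$$b^2\le CL^2d\min\{t^2,\sqrt{dm}\,t^3\}\le CL^2r.$$

Write $e_k=\mathbb E\|\mu_k-x^*\|^2$ and $\delta_k=\mathbb E[F(\mu_k)-F(x^*)]$. Strong convexity and the inequality $by\le b^2/c+cy^2/4$ give

$$\mathbb E\langle g_k,\mu_k-x^*\rangle\ge\delta_k+\frac c4e_k-\frac{b^2}c.$$

Expanding the update and using that projection is nonexpansive, we obtain

$$\delta_k\le\frac c8\big[(k-1)e_k-(k+1)e_{k+1}\big]+\frac{b^2}c+\frac{2V}{c(k+1)}.$$

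Multiply by $k$ and sum. The bracketed terms telescope to a nonpositive number. By convexity,

$$\mathbb E[F(\hat x)-F(x^*)]\le\frac{b^2}c+\frac{4V}{c(K+1)}\le\frac{b^2}c+\frac{16V}{cT}.$$

Lemma A.2 and the identity $d\varepsilon^2/(nt)=L^2r$ finish the proof. ∎

### B.2 Proof of Theorem 4.4

Under the hypotheses, $\chi s^4\le\eta$ implies condition (i) of Lemma A.3 when $N\le d$, and condition (ii) when $N>d$ and $m=d$.

**Part (a).** It suffices to show $\mathcal R\asymp\min\{1,r\}$. If $r\le1$, then $dt^2\le1$. This is immediate in the first case of (5), and $dt^2=r$ in the second. In particular $t\le1$.

For the upper bound when $r>1$, return $0$. When $r\le1$, use Theorem 4.3 and

$$\frac{d(D^2+dt)}n=\frac{L^2}{\varepsilon^2}\,r\,(D^2t+dt^2).\tag{6}$$

For the lower bound, we may assume $r\le1$. Otherwise decrease $\eta$ in (2) until $r=1$, which only strengthens the requirement $\chi s^4\le\eta$.

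Choose the largest $p\le d$ with $\chi_pt\le1$. It exists because $\chi_1=1$. In the first case of (5), $p=d$ and $\chi_pt^4=\eta$. In the second, $p<d$, and $\chi_{p+1}\le2\chi_p$ gives $\chi_pt>1/2$. In both cases,

$$\eta/2\le\chi_pt^4\le\eta,\qquad r/2\le d\chi_pt^3\le r.$$

Set $s=\alpha t$ with $\alpha=\min\{c/L,(\varepsilon/L)^{1/2},(cD/L)^{2/3}\}$. Then (4) holds and $\chi_ps^4\le\eta$. Lemma A.3 gives $\mathcal R\ge C^{-1}(L^2/c)\alpha^3r$.

**Part (b).** For large $T$, the first case of (5) holds, and $t\to0$ uniformly in $N$ and $m$. Hence (6) is eventually at most $r$, and (4) eventually holds with $p=d$ and $s=t$. Both bounds are then of order $(L^2/c)r=\Gamma d^{9/8}m^{1/8}n^{-3/4}$. ∎

### B.3 Proof of Theorem 4.5

For the lower bound, apply Lemma A.3(ii) with $p=1$ and $s^4=\varepsilon^2/(L^2dT)$. Condition (4) holds for large $T$.

For the upper bound, we first show the following. If $S\ge S_0(d)$, then at any point $x_0$, a set of $2S$ fresh mini-batches yields an estimate $\hat g$ with

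$$\mathbb E\|\hat g-\nabla F(x_0)\|^2\le CL^{1/2}\varepsilon^{3/2}d^{1/4}\log^4(2d)\,S^{-3/4}.\tag{7}$$

**Rescaling.** Let $\ell^4=\varepsilon/(L\sqrt S)$. Replace $F$ by $F(x_0+\ell\,\cdot)/(L\ell^4)$, and rescale the losses in the same way. Now (3) holds with $L=1$, and each loss has the form $F+\sqrt S\,\xi$ with $\mathbb E\xi=0$ and $|\xi|\le1$. Squared gradients are rescaled by $L^2\ell^6=L^{1/2}\varepsilon^{3/2}S^{-3/4}$. It thus suffices to estimate $\beta=\nabla F(0)$ with mean squared error $Cd^{1/4}\log^4(2d)$.

**Choosing the measurements.** Split the first $S$ losses into $1+\lfloor\log_2d\rfloor$ nearly equal parts, one for each stage. Start with $E=\mathbb R^d$.

At each stage, let $\hat\xi$ be a uniformly chosen loss from the current part, minus the average of that part, divided by $\sqrt S$. Its law is known to the algorithm. It is bounded, and its second moment at each point is an empirical variance of numbers in $[-1,1]$, hence at most 1.

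Apply Lemma A.4 to $\hat\xi$ restricted to $E$, with $k=\dim E$. Since $m=1$, the restriction of $F$ to $E$ satisfies (3). Then replace $E$ by $E\cap E_0^\perp$, and stop when $E=\{0\}$. The resulting subspaces $E_0$ form an orthogonal decomposition of $\mathbb R^d$.

Conditionally on the earlier stages, $E$ is fixed. The true and empirical standard deviations of $\nu(\xi)$ are both 1-Lipschitz in $\nu$ for the total variation norm. Take a finite net of $\mathcal V_k$ and apply Chebyshev's inequality to the first two empirical moments at each net point. For $S\ge S_0(d)$, with probability at least $1-d^{-2}/2$, the two standard deviations differ by at most $d^{-1/2}$ on all of $\mathcal V_k$, at all stages. Since $M_i\le d$, property (c) then holds for the true noise, with a larger $C$.

**Estimating.** We use the following median-of-means bound [16]. Given $S\ge C\log(1/\delta)$ independent copies of a real variable with variance $\sigma^2$, and $\delta\le1/2$, its mean can be estimated within $C\sigma\sqrt{\log(1/\delta)/S}$ with probability at least $1-\delta$.

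Apply this to each $\nu_{i,u}(f)$ on the remaining $S$ losses, with $\delta=e^{-2M_i}/(16d^4)$. There are at most $4d^2$ pairs of a stage and a level. By (a), the total failure probability is at most $d^{-2}/2$.

Since $M_i>1/2$, we have $\log(1/\delta)\le CM_i\log(2d)$. If neither this step nor the previous one fails, (b) and (c) show that each $\langle u,\beta\rangle$ is estimated within $Ck^{1/8}\log(2d)$. Summing over levels gives estimates $y_v$ with

$$|y_v-\langle v,\beta\rangle|\le Ck^{1/8}\log^2(2d)\qquad(v\in\mathcal W).$$

Choose a vector in $E_0$ minimizing $\max_{v\in\mathcal W}|y_v-\langle v,\cdot\rangle|$. Because $\mathcal W$ is a $\frac12$-net, its distance from the projection of $\beta$ onto $E_0$ is at most four times this bound. Let $\hat\beta$ be the sum of these vectors over all stages. The dimension $k$ at least halves at each stage, so with probability at least $1-d^{-2}$,

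$$\|\hat\beta-\beta\|^2\le Cd^{1/4}\log^4(2d).$$

To control the failure event, let $\bar f$ be the average of the last $S$ losses, and put $g_0=\nabla X_1\bar f(0)$. Lemma A.1 and (1) give $\|g_0-\beta\|\le11d+Z$, where $Z\ge0$ and $\mathbb EZ^2\le9$. Project $\hat\beta$ onto the ball of radius $11d$ around $g_0$. The resulting error is at most $\min\{\|\hat\beta-\beta\|,22d\}+Z$. Squaring and taking expectations proves (7).

**Optimizing.** Return to the original units. Run Algorithm 1 on $\lfloor T/2\rfloor$ mini-batches. For large $T$, Theorem 4.3, (6) and strong convexity show that its output $x_0$ satisfies

$$\mathbb E\|x_0-x^*\|^2\le C\,\Gamma d^{3/8}T^{-3/4}/c.$$

Take $K=\lceil(L/c)\log(2d)\rceil$ steps $x\leftarrow x-\hat g/L$, using (7) with $S=\lfloor T/(4K)\rfloor$ at each step. An exact gradient step contracts the distance to $x^*$ by the factor $1-c/L$. If $\Delta^2$ denotes the right side of (7), Minkowski's inequality gives

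$$(\mathbb E\|x_K-x^*\|^2)^{1/2}\le\frac{(\mathbb E\|x_0-x^*\|^2)^{1/2}}{2d}+\frac\Delta c.$$

The theorem follows from $F(x_K)-F(x^*)\le\frac L2\|x_K-x^*\|^2$. ∎

## C Proof of Technical Lemmas

### C.1 Proof of Lemma A.1

Let $B=F-X_tF=(I-P_t)^2F$. By (3), $\|B\|_\infty\le Ldt^2$.

Fix $x$ and a unit vector $v$. Let $Q$ be the orthogonal projection onto the span of the block components of $v$. Then $Q\in\mathcal S_m$, $Qv=v$ and $\|Q\|_{\mathrm F}^2\le m$. The smoothing operators commute and contract the supremum norm, so (3) gives

$$\|(I-P_{aQ})^2B\|_\infty\le4Lma^2\qquad(a>0).$$

Gaussian integration by parts gives $|\partial_vP_{sQ}h(x)|\le\|h\|_\infty/\sqrt s$ for bounded $h$. Consider $\psi(s)=\partial_vP_{sQ}B(x)$. It is continuous at $0$ and smooth for $s>0$, and

$$|\psi(s)|\le\frac{Ldt^2}{\sqrt s},\qquad|\psi(s)-2\psi(s+a)+\psi(s+2a)|\le\frac{4Lma^2}{\sqrt s}.$$

Letting $a\to0$ gives $|\psi''(s)|\le4Lm/\sqrt s$. Now

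$$\psi(0)=2\psi(s)-\psi(2s)+\int_0^{2s}\min\{u,2s-u\}\,\psi''(u)\,du.$$

Since $\min\{u,2s-u\}/\sqrt u\le\sqrt s$, it follows that

$$|\partial_vB(x)|\le3Ldt^2s^{-1/2}+8Lms^{3/2}.$$

Taking $s=t\sqrt{d/m}$ proves the first bound.

For the second, write $\nabla B=(\nabla F-\nabla P_tF)+(\nabla P_{2t}F-\nabla P_tF)$. By Assumption 4.1, each term has norm at most $L\|tI\|_{\mathrm F}$. ∎

### C.2 Proof of Lemma A.2

The formula for the mean follows from (1). Fix $\mu=\mu_k$ and $a$, and let

$$\phi(z)=\frac{F(\mu+az)-F(\mu-az)}{2a}.$$

Then $\|\nabla\phi(z)\|\le2LD+La\|z\|$ and $|\phi(z)|\le\|z\|(2LD+La\|z\|)$. The function $\|z\|\phi(z)$ is odd, so it has mean zero. The Gaussian Poincaré inequality $\operatorname{Var}h(z)\le\mathbb E\|\nabla h(z)\|^2$ gives

$$\mathbb E\|z\|^2\phi(z)^2\le4\,\mathbb E\|z\|^2(2LD+La\|z\|)^2\le CdL^2(D^2+a^2d).$$

Also $\|\mathbb Ez\phi(z)\|^2=\|\mathbb E\nabla\phi(z)\|^2\le CL^2(D^2+a^2d)$. Thus the noiseless part of $g(a)$ has second moment at most $C(1+d/N')L^2(D^2+a^2d)$.

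Next condition on a mini-batch error $\xi=f^\pm-F$. The vectors $z_j\xi(\mu\pm az_j)$ are independent. Their mean has norm at most $\varepsilon$ by (1), and their second moment is at most $d\varepsilon^2$. Their average therefore has second moment at most $\varepsilon^2(1+d/N')$. Combine these bounds using $N'\le d$ and $t\le a^2\le2t$. ∎

### C.3 Proof of Lemma A.3

**The objectives.** Put

$$q=\min\{p,m\},\quad k=\lfloor d/p\rfloor,\quad R^2=ps,\quad w^2=s\sqrt{p/q},\quad\gamma=\frac{Lps^2}{20},\quad a=\frac\gamma w.$$

Then $a^2=L^2p\chi s^3/400$ and $d/2\le kp\le d$. For $v\in\{\pm p^{-1/2}\}^p$, define on $\mathbb R^p$

$$h_v(x)=\gamma\sin\!\Big(\frac{\langle v,x\rangle}w\Big)e^{-\|x\|^2/(2R^2)}=\gamma\,\mathbb E\sin\langle\omega,x\rangle,\qquad\omega=\frac vw+\frac zR.$$

Divide the first $kp$ coordinates into consecutive groups $x^{(1)},\dots,x^{(k)}$ of size $p$. For $\mathbf v=(v_1,\dots,v_k)$, set

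$$H_{\mathbf v}(x)=\sum_{l=1}^kh_{v_l}(x^{(l)}),\qquad F_{\mathbf v}(x)=c\|x\|^2+H_{\mathbf v}(x).$$

By (4), $\|H_{\mathbf v}\|_\infty\le k\gamma\le\varepsilon/20$.

**Smoothness.** On one group,

$$P_\Sigma h_v(\mu)=\gamma\operatorname{Im}\mathbb E\exp\big(\mathrm i\langle\omega,\mu\rangle-\tfrac12\omega^\top\Sigma\omega\big).$$

For $\Sigma\succeq0$, its second derivative in a direction $(u,A)$ has absolute value at most

$$\gamma\,\mathbb E\big[\langle\omega,u\rangle^2+\tfrac14(\omega^\top A\omega)^2\big].\tag{8}$$

Since $R\ge w$, the first term contributes at most $2\gamma\|u\|^2/w^2=L\chi s\|u\|^2/10\le c\|u\|^2$.

For the second term, the matrix $|A|=(A^2)^{1/2}$ is block diagonal and has the same Frobenius norm as $A$. A block meets a group in at most $\lceil p/m\rceil$ coordinates, so each block component of $v$ has squared norm at most $2/q$. By Cauchy–Schwarz,

$$(v^\top|A|v)^2\le\frac2q\|A\|_{\mathrm F}^2,\qquad\mathbb E(z^\top|A|z)^2=(\operatorname{tr}|A|)^2+2\|A\|_{\mathrm F}^2\le3p\|A\|_{\mathrm F}^2.$$

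Moreover, $\frac12|\omega^\top A\omega|\le v^\top|A|v/w^2+z^\top|A|z/R^2$. Hence the second term of (8) contributes at most

$$\gamma\Big(\frac4{qw^4}+\frac{6p}{R^4}\Big)\|A\|_{\mathrm F}^2=\frac L2\|A\|_{\mathrm F}^2.$$

Different groups use disjoint subvectors of $u$ and disjoint principal submatrices of $A$. The quadratic contributes $c\|\mu\|^2+c\operatorname{tr}\Sigma$ to $J$. The second derivative of $J$ is therefore bounded in absolute value by $3c\|u\|^2+\frac L2\|A\|_{\mathrm F}^2$, so $J$ is $L$-smooth. The same estimates give $cI\preceq\nabla^2F_{\mathbf v}\preceq3cI$.

**The minimizers.** The function $c\|x\|^2+h_v(x)$ is invariant under orthogonal maps fixing $v$, and its gradient at $0$ is $av$. Its minimizer is thus $-\tau v$, where $\tau\in[a/(3c),a/c]$ does not depend on $v$. The minimizer $x^*_{\mathbf v}$ of $F_{\mathbf v}$ has groups $-\tau v_l$, and (4) gives $\|x^*_{\mathbf v}\|\le D/20$.

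We use two elementary facts. First, consider two coins with values $\pm\varepsilon/2$ and means $y,y'\in[-\varepsilon/4,\varepsilon/4]$. Bounding by the chi-squared divergence shows that their KL divergence is at most $6(y-y')^2/\varepsilon^2$.

Second, suppose that an experiment is indexed by a uniform sign vector. Suppose that the KL divergence caused by flipping one sign is at most $1/2$, on average over the vector and the sign. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/2$. Every estimator then gets at least a quarter of the signs wrong in expectation.

**Case (ii): shared noise.** Here $\chi=p$. Fix $v_0$ and take $v_l=\theta_lv_0$ with independent uniform signs $\theta_l$. A mini-batch consists of a uniform $l\in\{1,\dots,k\}$ and a coin $\zeta$ with mean $k\gamma\theta_l$. Its loss is

$$f(x)=c\|x\|^2+\zeta\,h_{v_0}(x^{(l)})/\gamma.$$

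Since $h_{-v}=-h_v$, we have $\mathbb Ef=F_{\mathbf v}$. Also $|f-F_{\mathbf v}|\le\varepsilon$.

Even if all $T$ pairs $(l,\zeta)$ are revealed, flipping one sign causes KL divergence at most

$$\frac{24Tk\gamma^2}{\varepsilon^2}\le\frac{24}{400}\cdot\frac{L^2dTps^4}{\varepsilon^2}\le\frac12.$$

Estimate $\theta_l$ by the sign of $-\langle\hat x^{(l)},v_0\rangle$. Each wrong sign costs at least $\tau^2$ in squared distance, so

$$\mathbb E\|\hat x-x^*_{\mathbf v}\|^2\ge k\tau^2/4.\tag{9}$$

**Case (i): noise that decorrelates the queries.** Let all $kp$ signs of $\mathbf v$ be independent and uniform. Fix a small $\ell>0$. A mini-batch consists of a uniformly shifted cubic grid of side $\ell$, with an independent coin $\zeta_y$ of mean $H_{\mathbf v}(y)$ at each cell center $y$. Its loss is

$$f(x)=c\|x\|^2+\zeta_{y(x)},$$

where $y(x)$ is the center of the cell containing $x$.

The mean of $f$ is $c\|x\|^2+\bar H_{\mathbf v}(x)$, where $\bar H_{\mathbf v}(x)$ averages $H_{\mathbf v}$ over the cube of side $\ell$ centered at $x$. Averaging translates preserves the supremum, convexity and smoothness bounds above. It changes the gradient by at most $c\ell\sqrt d$, so it moves the minimizer by at most $\ell\sqrt d$. Both assumptions therefore hold for small $\ell$.

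Let $\mathbf v^j$ be $\mathbf v$ with its $j$-th sign flipped. For every $y$,

$$\sum_{j=1}^{kp}\big(H_{\mathbf v}(y)-H_{\mathbf v^j}(y)\big)^2\le\frac{4a^2}p\sum_{l=1}^k\|y^{(l)}\|^2e^{-\|y^{(l)}\|^2/R^2}\le2ka^2s.$$

Reveal the grid shifts to the algorithm. Each query then repeats a known coin or reveals one new coin. Apply the chain rule to the KL divergence of the transcript under $\mathbf v$ from that under $\mathbf v^j$. All expectations are under $\mathbf v$, so we may sum over $j$ inside them. The average divergence is at most

$$\frac{6NT}{\varepsilon^2}\cdot\frac{2a^2s}p=\frac{12}{400}\cdot\frac{L^2NT\chi s^4}{\varepsilon^2}\le\frac12.$$

Estimate the $j$-th sign by that of $-\hat x_j$. Each wrong sign costs at least $\tau^2/p$, so (9) holds again. The displacement of the minimizer vanishes as $\ell\to0$.

In both cases, strong convexity and (9) give

$$\mathcal R\ge\frac{ck\tau^2}8\ge\frac{ka^2}{72c}\ge C^{-1}\frac{L^2}c\,d\chi s^3.\qquad∎$$

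### C.4 Proof of Lemma A.4

Put $b=k^{1/8}$ and $t_i=2^{-i}/b^2$, so that $kt_i=M_i/b^2$. For a linear functional $\nu$, write $\sigma(\nu)=(\mathbb E\nu(\xi)^2)^{1/2}$.

**The subspace.** Let $C_i$ be the second-moment matrix of $\nabla X_{t_i}\xi(0)$. By (1), $\operatorname{tr}C_i\le9/t_i$. Let $E_0$ be spanned by eigenvectors for the $\lceil k/2\rceil$ smallest eigenvalues of $\sum_{i=0}^{i_*}t_iC_i$. These eigenvalues are at most $18(i_*+1)/k$. Hence

$$u^\top C_iu\le72(i_*+1)\,b^2/M_i\qquad(u\in E_0,\ \|u\|\le2).\tag{10}$$

**One fine scale.** Fix $1\le j\le i_*$, and write $t=t_j$ and $\rho=2^{-j/2}\sqrt t$. Define

$$\begin{aligned}
Y_j&=X_{t_j}-X_{t_{j-1}}=2P_t-3P_{2t}+P_{4t},\\
Y_j'&=2P_{t-\rho^2}-3P_{2t-\rho^2}+P_{4t-\rho^2}=P_{t-\rho^2}(2I+P_t)(I-P_t)^2.
\end{aligned}$$

For $z\in\mathbb R^k$, set

$$\Lambda_{j,z}(h)=\langle z,\nabla Y_jh(0)\rangle-\frac{Y_j'h(\rho z)-Y_j'h(-\rho z)}{2\rho}.$$

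By (3), $\|Y_j'F\|_\infty\le3kt^2$. Thus, for every $z$,

$$|\Lambda_{j,z}(F)-\langle z,\nabla Y_jF(0)\rangle|\le3kt^2/\rho=3b\sqrt k\,2^{-j}.\tag{11}$$

To bound the noise, take $s\in\{t,2t,4t\}$ and expand $\xi(\sqrt s\,z)=\sum_{l\ge0}\phi_l(z)$ into Hermite components of degree $l$. Mehler's formula gives, in Gaussian $L^2$,

$$P_{s-\rho^2}\xi(\rho z)=\sum_{l\ge0}(\rho/\sqrt s)^l\phi_l(z).$$

By (1), the linear term is $\rho\langle z,\nabla P_s\xi(0)\rangle$, and it cancels in $\Lambda_{j,z}$. The central difference removes the even terms. Only degrees $l\ge3$ remain, and $\rho/\sqrt s\le2^{-j/2}$. Orthogonality and $\mathbb E\xi(x)^2\le1$ give

$$\big(\mathbb E_z\,\sigma(\Lambda_{j,z})^2\big)^{1/2}\le6\cdot2^{-3j/2}/\rho=6b\,2^{-j/2}.\tag{12}$$

**Good directions.** For $i<i_*$, let $\Phi_{i,z}=\sum_{j=i+1}^{i_*}\Lambda_{j,z}$. Summing (11) and (12) gives

$$\big|\Phi_{i,z}(F)-\langle z,\nabla(X_{t_{i_*}}-X_{t_i})F(0)\rangle\big|\le3b\sqrt{M_i},\qquad\mathbb E_z\,\sigma(\Phi_{i,z})^2\le(15b)^2.\tag{13}$$

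Define

$$A_i=\{z:\|z\|^2\le4k,\ \sigma(\Phi_{i,z})\le30b\}.$$

This set is symmetric, and by Markov's inequality its Gaussian measure is at least $1/2$. By symmetry and $\cosh\ge1$, a translate $y+A_i$ has Gaussian measure at least $\frac12e^{-\|y\|^2/2}$.

**Chaining.** Let $\mathcal W_{-1}=\mathcal W$ be a $\frac12$-net of the unit sphere of $E_0$ with at most $5^k$ points. For $0\le i<i_*$, choose a maximal subset $\mathcal W_i\subset\mathcal W_{i-1}$ such that the sets $\sqrt{M_i}\,v+A_i$, for $v\in\mathcal W_i$, are disjoint. The measure bound gives $|\mathcal W_i|\le2e^{M_i/2}$.

By maximality, each $v\in\mathcal W_{i-1}$ has a parent $v'\in\mathcal W_i$ with

$$u:=v-v'=\frac{z-z'}{\sqrt{M_i}}\qquad\text{for some }z,z'\in A_i.$$

Let $\mathcal U_i$ consist of these differences, one for each $v$. Fix one representation of each $u$ and define

$$\nu_{i,u}(h)=\langle u,\nabla X_{t_i}h(0)\rangle+\frac{\Phi_{i,z}(h)-\Phi_{i,z'}(h)}{\sqrt{M_i}}.\tag{14}$$

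At the last level, take $\mathcal U_{i_*}=\mathcal W_{i_*-1}$ and keep only the first term of (14).

Property (a) follows by telescoping and from $|\mathcal U_i|\le|\mathcal W_{i-1}|$. Every $u$ lies in $E_0$ and has norm at most 2. By (13), $\nu_{i,u}(F)$ is within $6b$ of $\langle u,\nabla X_{t_{i_*}}F(0)\rangle$. Since $t_{i_*}\le k^{-5/4}$, Lemma A.1 places the latter within 22 of $\langle u,\nabla F(0)\rangle$. This proves (b). Property (c) follows from (10) and the definition of $A_i$.

Finally, let $\mathcal V_k$ consist of all functionals (14) with $0\le i\le i_*$, $\|u\|\le2$ and $\|z\|^2,\|z'\|^2\le4k$, where $\Phi_{i_*,z}=0$. All the Gaussian variances involved are positive, so these are signed measures depending continuously on $(u,z,z')$ in total variation. Hence $\mathcal V_k$ is compact, and it depends only on $k$. ∎
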